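# Unbiased estimation of causal effects in linear models: beyond identification

Claude

*Autonomous unpublished manuscript*

**Abstract** Formulas that identify a causal effect in a linear system with latent variables are typically ratios, and their sample versions need not be unbiased. We determine when an unbiased estimator exists. In any Gaussian directed acyclic graph model, with any number of latent variables, it exists if and only if the denominators of the identification formulas have no common zero among the complex symmetric matrices with positive definite real part. When this condition fails, no estimator is unbiased on any open set of parameters, at any sample size. With one latent variable, the condition can be read off the graph for direct and total effects. With two, it is strictly stronger than identification at every parameter point: an effect identified by two applications of the back-door criterion can have no unbiased estimator. In general, deciding the condition is coNP-hard, even for effects that are identified non-parametrically.

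**Keywords** Causal effect · Directed acyclic graph · Identification · Latent variable · Siegel half-space · Unbiased estimation

**Mathematics Subject Classification** Primary 62H22; Secondary 62F10

## 1 Introduction

Unmeasured common causes are a major obstacle to reading a regression coefficient as a causal effect. Much work has gone into deciding when the effect is nevertheless determined by the distribution of the observed variables. Much less is known about what can then be achieved with a sample of fixed size.

Without parametric assumptions, identification is settled by the criteria of Pearl (1995) and the complete algorithms that followed, see Tian and Pearl (2002), Huang and Valtorta (2006) and Shpitser and Pearl (2008). Linearity identifies further effects. Suppose that a latent variable $U$ confounds the effect $\alpha_{yx}$ of $X$ on $Y$, and let $\beta$ denote least-squares regression coefficients. An instrumental variable $W$, or a suitable pair of variables $Z$ and $W$, gives respectively

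$$
\alpha_{yx}=\frac{\beta_{yw}}{\beta_{xw}},\qquad
\alpha_{yx}=\frac{\beta_{yx}\beta_{wz}-\beta_{wx}\beta_{yz}}{\beta_{wz}-\beta_{xz}\beta_{wx}}. \tag{1.1}
$$

The second formula is from Stanghellini and Pakpahan (2015), who extend Kuroki and Pearl (2014). They stress that it requires only univariate regressions, and propose estimation by the method of moments. Every coefficient in (1.1) has an unbiased estimator, but division does not preserve unbiasedness. On the other hand, a denominator is not always harmful, since regression coefficients are themselves ratios. We therefore ask which denominators are harmless, and which causal effects can be estimated without bias.

The answers known to us concern particular graphs. In Gaussian models the back-door and front-door estimators are unbiased, see Gupta et al. (2021). For instrumental variables, Hirano and Porter (2015) rule out unbiasedness by using the points at which identification fails. Andrews and Armstrong (2017) restore it when the sign of the first stage and the reduced-form covariance matrix are known. Helske et al. (2021) study small-sample bias in a graph to which neither the back-door nor the front-door criterion applies.

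We give a necessary and sufficient condition for all acyclic Gaussian linear models. One might expect it to be identification at every parameter point, the property studied by Drton et al. (2011). We show that this is correct for one latent variable and false for two. The obstruction can lie at a *complex* covariance matrix, which corresponds to no distribution.

Our tools have classical antecedents. Unbiased estimation by Laplace inversion goes back at least to Washio et al. (1956). Ideals of polynomials and of holomorphic functions were applied to incomplete exponential families by Kagan and Palamodov (1967) and Linnik (1968).

Sections 2 and 3 introduce the models and the denominators of an effect, and Sect. 4 states the problem. The general rule is in Sect. 5. It is made graphical for one latent variable in Sect. 6 and applied to two latent variables in Sect. 7. Section 8 treats its complexity and Sect. 9 concludes. The longer proofs are in the appendices.

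## 2 Linear models with latent variables

Let $G$ be a graph on a finite node set $V$ whose arrows form no directed cycle. We also allow dashed edges, which mark correlated residuals. Without them, $G$ is a directed acyclic graph (DAG). Each node $v$ carries a centered variable $X_v$, and we write $X,Y,Z,\dots$ for $X_x,X_y,X_z,\dots$. The model is

$$
A\mathbf X=\epsilon,\qquad A=I-\Lambda,\qquad \epsilon\sim N(0,\Omega). \tag{2.1}
$$

The entry $\alpha_{uv}$ of $\Lambda$ is zero unless $v\to u$. An off-diagonal entry $\omega_{uv}$ of $\Omega$ is zero unless a dashed edge joins $u$ and $v$. The free entries form a vector $\theta\in\mathbb R^d$, and $\Theta$ is the open set on which $\Omega$ is positive definite.

Only a set $O$ of $p$ nodes is observed. The observed covariance matrix is

$$
\Sigma(\theta)=\big(A^{-1}\Omega A^{-T}\big)_{OO}. \tag{2.2}
$$

It is a polynomial in $\theta$, so it is defined for every $\theta\in\mathbb C^d$. For complex $\theta$, "cov" denotes the bilinear form with matrix $\Omega$ on linear combinations of the residuals, with no complex conjugation.

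**Definition 1** (*Effect*) An effect $\tau$ is a real polynomial in the coefficients of the arrows.

The main examples are the direct effect $\alpha_{yx}$ and the total effect $\tau_{yx}=(A^{-1})_{yx}$. The latter is the sum, over the directed paths from $x$ to $y$, of the products of their coefficients. Path-specific effects are also covered.

## 3 Identification formulas and their denominators

An effect may have many identification formulas, and we need to consider them all together.

**Definition 2** (*Denominator*) A real polynomial $q$ in the entries of a symmetric $p\times p$ matrix is a denominator of $\tau$ if there is a real polynomial $r$ such that

$$
q(\Sigma(\theta))\,\tau(\theta)=r(\Sigma(\theta))\quad\text{for all }\theta\in\Theta. \tag{3.1}
$$

Being a polynomial identity, (3.1) then holds for all complex $\theta$. The denominators form an ideal. This ideal contains the *constraints* of the model, that is, the polynomials vanishing at every $\Sigma(\theta)$. Any other denominator gives a generic identification formula $\tau=r/q$.

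The next lemma lets us pass between latent variables and dashed edges.

**Lemma 1** *Let $G$ be a DAG in which every latent node has no parents and two or three children, and no two latent nodes share two children. Form $\tilde G$ by removing the latent nodes and placing a dashed edge between any two children of the same latent node. Then every effect in $\tilde G$ has the same denominators in $G$ and in $\tilde G$.*

*Proof* Absorbing the latent variables into the residuals maps the parameters of $G$ to those of $\tilde G$, and preserves $\Sigma$ and $\tau$. Any three positive numbers are the pairwise products of three loadings. The image therefore contains all points with positive covariances on the dashed edges and sufficiently large residual variances, and so it has non-empty interior. Hence (3.1) holds for one graph exactly when it holds for the other. □

## 4 The unbiasedness problem

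We observe $n$ independent draws from $N(0,\Sigma(\theta))$, and $S$ denotes their matrix of sums of squares and products. An unknown mean would only cost one observation.

**Definition 3** (*Estimable effect*) An effect $\tau$ is estimable if there are a sample size $n$, a non-empty open set $\Theta_0\subseteq\Theta$ and a statistic $T$ such that $E_\theta|T|<\infty$ and $E_\theta T=\tau(\theta)$ for all $\theta\in\Theta_0$.

This requirement is deliberately weak. The set $\Theta_0$ may be an arbitrarily small ball, far from every point at which identification fails.

**Definition 4** (*Half-space*) We denote by $\mathcal H$ the set of complex symmetric matrices whose real part is positive definite. Their size is $p\times p$ unless the context indicates otherwise.

Up to multiplication by $i$, this is the Siegel upper half-space. We write $P\succ Q$ when $P-Q$ is positive definite, and $\lambda_{\min}$ for the smallest eigenvalue.

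**Lemma 2**

1. *If $\Sigma\in\mathcal H$, then all principal minors of $\Sigma$ are non-zero, $\Sigma^{-1}\in\mathcal H$, and the operator norm of $\Sigma^{-1}$ is at most $1/\lambda_{\min}(\operatorname{Re}\Sigma)$.*
2. *The open set $\Theta_{\mathcal H}=\{\theta\in\mathbb C^d:\Sigma(\theta)\in\mathcal H\}$ is connected.*

*Proof* For every complex vector $v$,

$$
\operatorname{Re}(v^*\Sigma v)=v^*(\operatorname{Re}\Sigma)v\ \ge\ \lambda_{\min}(\operatorname{Re}\Sigma)\,\|v\|^2. \tag{4.1}
$$

This gives the claims on the minors and the norm. If $u=\Sigma v$, then $u^*\Sigma^{-1}u$ is the conjugate of $v^*\Sigma v$, so $\Sigma^{-1}\in\mathcal H$.

For the second part, number the observed nodes $1,\dots,p$ with ancestors first. The parameter $\omega_{jj}$ enters the leading $j\times j$ block of $\Sigma$ only as a summand of $\sigma_{jj}$. By Sylvester's criterion, $\Theta_{\mathcal H}$ is therefore described by successive inequalities $\operatorname{Re}\omega_{jj}>m_j$. Each $m_j$ is free of $\omega_{jj},\dots,\omega_{pp}$ and is continuous where the earlier inequalities hold. Replacing each $\omega_{jj}$ by $\omega_{jj}-m_j$ maps $\Theta_{\mathcal H}$ homeomorphically onto a convex set. □

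## 5 A general rule for unbiased estimation

The following is our main result.

**Theorem 1** *For any model (2.1), any set of observed nodes and any effect $\tau$, the following are equivalent:*

1. *$\tau$ is estimable;*
2. *the denominators of $\tau$ have no common zero in $\mathcal H$;*
3. *for all sufficiently large $n$ there is a statistic $T_n$ such that, at every $\theta\in\Theta$, $E_\theta T_n=\tau(\theta)$ and $\operatorname{var}_\theta T_n=O(1/n)$.*

*Proof* See Appendix A. □

The complex matrices appear because the expectation of a statistic is a holomorphic function of the concentration matrix. If it agrees with $\tau$ on an open set, it continues to agree with $\tau$ at complex parameters, and so $\tau$ can have no singularity there.

The theorem shows that confining $\theta$ to an open set never helps. It also shows that an estimable effect must have a rational identification formula, and it yields a short certificate of impossibility.

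**Corollary 1** *If two complex parameter vectors give the same matrix $\Sigma\in\mathcal H$ and different values of $\tau$, then $\tau$ is not estimable.*

*Proof* By (3.1), every denominator vanishes at $\Sigma$. □

Condition 2 is decidable. Generators of the ideal of denominators can be found with Gröbner bases, which were applied to identification by García-Puente et al. (2010). The existence of a common zero in $\mathcal H$ is then a question about real polynomial equations and inequalities.

## 6 Models with one latent variable

For the class of models considered by Stanghellini and Pakpahan (2015), the rule becomes graphical. The latent node may occupy any position in the DAG.

**Theorem 2** *Let $G$ be a DAG with a single latent node $U$, let $D$ be the set of children of $U$, and let $x\ne y$ be observed.*

1. *The coefficient $\alpha_{yx}$ of an arrow $x\to y$ is estimable if and only if one of the following holds:*
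   - *(a) $y\notin D$;*
   - *(b) $x\notin D$, and no other directed path from $x$ to $y$ has all its inner nodes in $D\cup\{U\}$.*
2. *The total effect $\tau_{yx}$ is estimable if and only if no directed path from $x$ to $y$ begins with an arrow between two nodes of $D$.*

*When the condition holds, the effect is a sum of products of regression coefficients, and substituting least-squares estimates gives an unbiased estimator with finite variance for $n\ge3p$. When it fails, two points of $\Theta$ give the same $\Sigma$ and different effects.*

*Proof* See Appendix B. □

The second condition is the one of Tian and Pearl (2002) for non-parametric identification, specialized to one latent variable.

In the models behind (1.1), both $X$ and $Y$ are children of $U$. The lack of unbiasedness is thus a property of the effect, and neither a different formula nor further observed variables can remove it. This applies in particular to the models that Stanghellini and Pakpahan propose for Coleman's study of school choice.

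## 7 The back-door criterion revisited

One application of the back-door criterion expresses an effect as a regression coefficient, which is estimable. Two applications behave differently. Consider the DAG with observed variables $W,Z,C,X,Y$, latent variables $U_1,U_2$, and arrows

$$
\begin{gathered}
W\to Z\to X\to Y,\qquad Z\to C\to X,\\
U_1\to W,X,\qquad U_2\to W,C,Y.
\end{gathered} \tag{7.1}
$$

**Theorem 3** *In the DAG (7.1), $P(y\mid do(x))$ is identified non-parametrically, so that $\alpha_{yx}$ is identified at every point of $\Theta$. Nevertheless, $\alpha_{yx}$ is not estimable. It is estimable in the DAG obtained by deleting $C$.*

*Proof* Since $W$ is the only parent of $Z$, adjusting for $W$ identifies the distribution $P_z$ under $do(z)$. After this intervention $W$ is a collider without descendants, and $C$ blocks all remaining back-door paths from $X$ to $Y$. Moreover, $Z$ affects $Y$ only through $X$. Hence, for positive densities,

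$$
\begin{aligned}
P_z(c,x,y)&=\int P(c,x,y\mid z,w)P(w)\,dw,\\
P(y\mid do(x))&=\int P_z(y\mid x,c)P_z(c)\,dc.
\end{aligned} \tag{7.2}
$$

By Lemma 1 and Theorem 1, we may replace the latent nodes by dashed edges on the pairs $wx$, $wc$, $wy$ and $cy$. For any $t$, set

$$
\begin{gathered}
\alpha_{zw}=\alpha_{xc}=1,\quad \alpha_{cz}=-i,\quad \alpha_{xz}=i,\quad \alpha_{yx}=t,\\
\omega_{ww}=\omega_{zz}=1,\quad \omega_{cc}=3,\quad \omega_{xx}=0,\quad \omega_{yy}=1+3t^2,\\
\omega_{wx}=-3i,\quad \omega_{wc}=0,\quad \omega_{wy}=3it,\quad \omega_{cy}=-3t.
\end{gathered}
$$

Then $C=-iZ+\epsilon_c$ and $X=\epsilon_c+\epsilon_x$. In the order $W,Z,C,X,Y$,

$$
\Sigma=\begin{bmatrix}
1&1&-i&-3i&0\\
1&2&-2i&-3i&0\\
-i&-2i&1&0&0\\
-3i&-3i&0&3&0\\
0&0&0&0&1
\end{bmatrix}.
$$

This matrix lies in $\mathcal H$ and does not depend on $t$, so Corollary 1 applies.

Now delete $C$, leaving the dashed edges $wx$ and $wy$. Then $\beta_{xz\cdot w}=\alpha_{xz}$ and $\beta_{yz\cdot w}=\alpha_{yx}\alpha_{xz}$. Expanding $\operatorname{cov}(Y-\alpha_{yx}X,\,X-\alpha_{xz}Z)=0$ gives

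$$
\alpha_{yx}=\frac{\sigma_{xy}+\beta_{yz\cdot w}\,\sigma_{xz}-\beta_{xz\cdot w}\,\sigma_{yz}}{\sigma_{xx}}. \tag{7.3}
$$

Thus $\sigma_{xx}(\sigma_{zz}\sigma_{ww}-\sigma_{zw}^2)$ is a denominator. By Lemma 2 it has no zero in $\mathcal H$. □

By Theorem 2, no direct or total effect in a DAG with one latent variable is identified everywhere without being estimable. Two is therefore the smallest possible number.

The graph without $C$ is often called the napkin graph, and is the one studied by Helske et al. (2021). Formula (7.3) gives an explicit unbiased estimator for it. Split the sample into three parts of size $m\ge5$. Estimate the regression coefficients from the first part, the covariances in the numerator from the second, and $1/\sigma_{xx}$ by $(m-2)/S_{xx}$ from the third.

## 8 Complexity of the rule

Non-parametric identification can be decided in polynomial time, and so can the conditions of Theorem 2. Unless P = NP, no such test exists for estimability in general.

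**Theorem 4** *Given a DAG with latent nodes and an arrow $x\to y$, it is coNP-hard to decide whether $\alpha_{yx}$ is estimable. This remains true when every latent node has no parents and two children, $x$ is the only observed parent of $y$, and $P(y\mid do(x))$ is given by (7.2) with vectors $W$ and $Z$.*

*Proof* See Appendix C. □

## 9 Conclusions

A linear causal effect has an unbiased estimator exactly when its identification formulas together cover the half-space $\mathcal H$. Covering the real covariance matrices is not enough. The difference does not arise for direct and total effects with one latent variable, and it appears already with two.

The negative results carry over to any family of error distributions that contains the Gaussian models considered. The positive results use Gaussianity. In general, Theorem 1 gives neither an explicit minimal sample size nor a claim of efficiency, and we do not know whether the problem of Theorem 4 belongs to coNP.

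## Appendix A: Proof of Theorem 1

Condition 3 clearly implies Condition 1. Write $K(\theta)=\Sigma(\theta)^{-1}$. On the convex set $\mathcal H$ we use the branch of $(\det K)^{1/2}$ that is positive at real matrices.

### Condition 1 implies Condition 2

*Step 1: continuation.* Let $T$, $n$ and $\Theta_0$ be as in Definition 3. Fix $\theta_0=(\Lambda_0,\Omega_0)\in\Theta_0$ and put $K_0=K(\theta_0)$. For $\operatorname{Re}K\succ K_0$, define

$$
f(K)=(2\pi)^{-np/2}(\det K)^{n/2}\int T(\mathbf x)\,e^{-\operatorname{tr}(KS)/2}\,d\mathbf x .
$$

The integrand is dominated by the integrable function $|T|e^{-\operatorname{tr}(K_0S)/2}$, so $f$ is holomorphic. Let

$$
\mathcal U=\{(\theta,t)\in\Theta_{\mathcal H}\times(0,\infty):\ t\operatorname{Re}K(\theta)\succ K_0\}.
$$

This is the region above the graph of a continuous function on $\Theta_{\mathcal H}$. It is therefore open and, by Lemma 2, connected. On $\mathcal U$ the function $f(tK(\theta))-\tau(\theta)$ is real analytic, and it is holomorphic in $\theta$.

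Dividing $\Omega$ by $t$ multiplies $K(\theta)$ by $t$ and leaves $\tau$ unchanged. Choose $t_0>1$ with $(\Lambda_0,\Omega_0/t_0)\in\Theta_0$. By unbiasedness, the function vanishes at all real points near $(\theta_0,t_0)\in\mathcal U$. By holomorphy it vanishes on a full neighborhood of that point, and hence throughout $\mathcal U$.

Given $\Sigma_1\in\mathcal H$, choose $t$ with $t\operatorname{Re}\Sigma_1^{-1}\succ K_0$. Then $g(\Sigma)=f(t\Sigma^{-1})$ is holomorphic on a neighborhood $\mathcal N\subseteq\mathcal H$ of $\Sigma_1$, and

$$
\tau(\theta)=g(\Sigma(\theta))\quad\text{for all }\theta\in\mathbb C^d\text{ with }\Sigma(\theta)\in\mathcal N. \tag{A.1}
$$

*Step 2: rationality.* Let $M$ and $M'$ be the Zariski closures of the images of $\mathbb C^d$ under $\Sigma$ and $(\Sigma,\tau)$. Both are irreducible. By Chevalley's theorem, each image contains a non-empty Zariski open subset of its closure.

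By (A.1), the two maps have Jacobians of equal rank near $\theta_0$. Thus $\dim M=\dim M'$, and the projection $M'\to M$ has a finite degree $e$. Every point of $M$ outside a proper subvariety has exactly $e$ preimages, all attained by parameter vectors. The non-empty open set $\Theta_{\mathcal H}$ cannot be mapped into that subvariety, and by (A.1) the effect is constant on each fiber over $\mathcal H$. Hence $e=1$.

It follows that there are complex polynomials $q_0,r_0$ satisfying (3.1), with $q_0$ not identically zero on $M$.

*Step 3: a denominator that is non-zero at $\Sigma_1$.* If $\Sigma_1\notin M$, take a polynomial $q$ that vanishes on $M$ but not at $\Sigma_1$, and take $r=0$.

Suppose that $\Sigma_1\in M$. Let $\mathcal O$ be the ring of rational functions on $M$ that are regular at $\Sigma_1$. Let $\mathcal O^{an}$ be the ring of germs at $\Sigma_1$ of restrictions to $M$ of holomorphic functions. By Serre (1956, §2), the extension $\mathcal O\subseteq\mathcal O^{an}$ is faithfully flat. In particular, $q_0\mathcal O^{an}\cap\mathcal O=q_0\mathcal O$.

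By (A.1), $r_0-q_0g$ vanishes on $\Sigma(\mathbb C^d)\cap\mathcal N$, which is dense in $M\cap\mathcal N$ in the usual topology. Thus $r_0\in q_0\mathcal O^{an}$, and so $r_0\in q_0\mathcal O$. This means that $r_0/q_0=r/q$ on $M$ for polynomials $q,r$ with $q(\Sigma_1)\ne0$.

In both cases $q,r$ satisfy (3.1). Taking real and imaginary parts of their coefficients gives two real denominators, and at least one is non-zero at $\Sigma_1$.

### Condition 2 implies Condition 3

*Step 4: combining the formulas.* With $\|\cdot\|$ the Frobenius norm, put

$$
\nu(K)=1+\|K\|^2+1/\lambda_{\min}(\operatorname{Re}K).
$$

Let $\mathcal A$ be the ring of holomorphic functions on $\mathcal H$ that are bounded by a constant times a power of $\nu$. We use two published results.

- A continuous semialgebraic function on a closed semialgebraic set is bounded in absolute value by a polynomial in the norm of its argument (Bochnak et al. 1998, Proposition 2.6.2).
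- Suppose that $\log\nu$ is non-negative and plurisubharmonic, and that $\mathcal A$ contains the polynomials. Suppose also that the ball of radius $1/(2\nu(K))$ about each $K\in\mathcal H$ lies in $\mathcal H$, with $\nu\le2\nu(K)$ on it. Then functions $g_1,\dots,g_m\in\mathcal A$ generate the unit ideal whenever $\sum_j|g_j|\ge\kappa\nu^{-N}$ for some $\kappa,N>0$. This is a special case of Hörmander (1967, Theorem 1).

Our $\nu$ meets these hypotheses. The function $-\log\lambda_{\min}(\operatorname{Re}K)$ is convex, and a sum of functions with plurisubharmonic logarithms has a plurisubharmonic logarithm. On the stated ball, $\lambda_{\min}(\operatorname{Re}K)$ falls by at most a half and $1+\|K\|^2$ at most doubles.

Let $q_1,\dots,q_m$ generate the ideal of denominators, with numerators $r_j$. By Lemma 2, the functions $g_j(K)=q_j(K^{-1})$ and $r_j(K^{-1})$ belong to $\mathcal A$. By Condition 2, the $g_j$ have no common zero. Apply the first result to $1/\sum_j|g_j|$ on the closed set

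$$
\{(K,s):K\in\mathcal H,\ s\lambda_{\min}(\operatorname{Re}K)=1\}.
$$

This gives the lower bound needed for the second result. Hence $\sum_jh_jg_j=1$ for some $h_j\in\mathcal A$. By (3.1), the function $f(K)=\sum_jh_j(K)r_j(K^{-1})$ satisfies

$$
f\in\mathcal A,\qquad f(K(\theta))=\tau(\theta)\quad\text{for all }\theta\in\Theta. \tag{A.2}
$$

*Step 5: inversion.* We use the standard Laplace inversion on a tube domain, see Vladimirov (2002), keeping track of the bounds. Below, $\kappa$ denotes positive constants that may change from line to line.

Suppose $|f|\le\kappa\nu^N$ and take $n>4N+p(p+1)$. Put $F(K)=f(K)(\det K)^{-n/2}$. For real $P\succ0$ and real symmetric $S$, define

$$
h(S)=\int F(P+iQ)\,e^{\operatorname{tr}((P+iQ)S)/2}\,dQ,
$$

where $Q$ ranges over the real symmetric matrices. The substitution $Q=P^{1/2}Q'P^{1/2}$ has Jacobian $(\det P)^{(p+1)/2}$ and gives

$$
|\det(P+iQ)|\ge(1+\|Q'\|^2)^{1/2}\det P,\qquad \nu(P+iQ)\le\nu(P)(1+\|Q'\|^2).
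$$

The integral therefore converges absolutely, locally uniformly in $P$, and

$$
|h(S)|\le\kappa\,\nu(P)^N(\det P)^{-(n-p-1)/2}e^{\operatorname{tr}(PS)/2}. \tag{A.3}
$$

By Cauchy's theorem, $h$ does not depend on $P$. If $v^TSv<0$ for some real $v$, taking $P=I+svv^T$ and $s\to\infty$ in (A.3) shows that $h(S)=0$. If $S\succ0$, taking $P=S^{-1}$ shows that

$$
T(S)=h(S)(\det S)^{-(n-p-1)/2}\quad\text{satisfies}\quad |T(S)|\le\kappa\,(1+\|S^{-1}\|^2+\|S\|)^N.
$$

Inverse Wishart moments of any fixed order are finite for large $n$. We may thus fix $n$ so that $T$ has finite variance under every covariance matrix.

In particular, $h(S)e^{-\operatorname{tr}(PS)/2}$ is integrable for every $P\succ0$. Fourier inversion at $Q=0$ gives

$$
\int_{S\succ0} h(S)\,e^{-\operatorname{tr}(PS)/2}\,dS=\kappa F(P),
$$

with a constant that does not depend on $P$. When the concentration matrix is $P$, the density of $S$ is a fixed multiple of

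$$
(\det P)^{n/2}(\det S)^{(n-p-1)/2}e^{-\operatorname{tr}(PS)/2}.
$$

A fixed multiple of $T$ therefore has mean $f(P)$. By (A.2), its real part is unbiased for $\tau$ on all of $\Theta$. For larger samples, averaging over disjoint subsamples of this size gives Condition 3. □

## Appendix B: Proof of Theorem 2

*Sufficiency.* Order the observed nodes with ancestors first. Eliminating $U$ gives $\mathbf X_O=\tilde\Lambda\mathbf X_O+\eta$, where

$$
\tilde\Lambda_{uv}=\alpha_{uv}+\alpha_{uU}\alpha_{Uv},\qquad \eta_u=\epsilon_u+\alpha_{uU}\epsilon_U.
$$

The covariance matrix of $\eta$ is diagonal outside the block $D\times D$. Hence the unit lower triangular matrix $L$ that makes the components of $L\eta$ uncorrelated agrees with the identity outside that block.

Let row $u$ of $B$ contain the coefficients in the regression of $X_u$ on all earlier observed variables. Uniqueness of the triangular decomposition gives

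$$
I-B=L(I-\tilde\Lambda). \tag{B.1}
$$

If $y\notin D$, it follows that $\alpha_{yx}=B_{yx}$. If $y\in D$ and $x\notin D$, then $I-B_{DD}=L_{DD}(I-\tilde\Lambda_{DD})$ and $B_{Dx}=L_{DD}\tilde\Lambda_{Dx}$. Therefore

$$
\big[(I-B_{DD})^{-1}B_{Dx}\big]_y=\big[(I-\tilde\Lambda_{DD})^{-1}\tilde\Lambda_{Dx}\big]_y. \tag{B.2}
$$

The right side sums over the directed paths from $x$ to $y$ with inner nodes in $D\cup\{U\}$. Under Condition 1(b) it equals $\alpha_{yx}$.

Total effects are the entries of $(I-\tilde\Lambda)^{-1}=(I-B)^{-1}L$. Thus $\tau_{yx}=[(I-B)^{-1}]_{yx}$ when $x\notin D$. If $x\in D$, all children of $x$ are observed. By assumption, no child $c$ that equals $y$ or is an ancestor of $y$ belongs to $D$. Summing over these children,

$$
\tau_{yx}=\sum_c\tau_{yc}\,\alpha_{cx}=\sum_c\big[(I-B)^{-1}\big]_{yc}B_{cx}. \tag{B.3}
$$

Expand the inverses as finite geometric series. Every monomial in these formulas has at most one factor from each row of $B$.

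Each least-squares coefficient is a shifted and scaled Student variable with at least $n-p+2$ degrees of freedom. For $n\ge3p$, Hölder's inequality shows that the estimated monomials are square integrable. Each estimated row is conditionally unbiased given the data on the earlier variables, and these data determine the earlier estimated rows. Conditioning successively from the last row proves unbiasedness.

*Necessity.* By Corollary 1, it suffices to find real families along which $\Sigma$ is constant and the effect varies. Coefficients not mentioned are zero and residual variances are one, except as stated. The parameter $t$ is small.

First, suppose a path $x\to c\to\dots\to y$ has $x,c\in D$, where $c=y$ is allowed. Put $X=U+\epsilon_x$ and $X_c=t(U-X/2)+\epsilon_c$, with unit coefficients on the rest of the path. Choose $\omega_{cc}$ so that $\operatorname{var}X_c=1$. Since $U-X/2$ is uncorrelated with $X$, the matrix $\Sigma$ is constant, while the effect is $-t/2$. This settles total effects, and direct effects with $x,y\in D$.

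Next, let $y\in D$ and $x\notin D$, and suppose a path violating 1(b) passes through $U$. It must begin with $x\to U$. Take $U=-tX+\epsilon_U$ and $Y=tX+U+\epsilon_y$. Then $\Sigma$ is constant and $\alpha_{yx}=t$.

In the remaining case there is a path $x\to v_1\to\dots\to v_m\to y$ with $m\ge1$ and all $v_j\in D$. Put unit coefficients on the path up to $v_m$ and on each arrow $U\to v_j$. Then $X_{v_m}-X=\sum_j(U+\epsilon_{v_j})$. Set

$$
Y=t\Big(U-\frac{X_{v_m}-X}{m+1}\Big)+\epsilon_y ,
$$

and choose $\omega_{yy}$ so that $\operatorname{var}Y=1$. The bracket is uncorrelated with $X$ and with every $U+\epsilon_{v_j}$. Hence $\Sigma$ is constant, while $\alpha_{yx}=t/(m+1)$. □

## Appendix C: Proof of Theorem 4

Let $\Phi$ be a formula in conjunctive normal form, with $k$ variables and $m\ge1$ non-empty clauses. We construct in polynomial time a graph in which $\alpha_{yx}$ is estimable exactly when $\Phi$ is unsatisfiable. Since satisfiability is NP-complete (Cook 1971), this proves the theorem. We use dashed edges, each of which can be replaced by its own latent node by Lemma 1.

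### The graph

Let $R$ consist of nodes $x,c,d_1,\dots,d_m$ and one node $\ell$ for each of the $2k$ literals. Add a node $y$, a dashed edge between $c$ and $y$, and the arrows

$$
d_1\to\dots\to d_m\to x\to y,\qquad c\to x,\qquad \ell\to x\ \text{ for every literal }\ell.
$$

For each index $g$ in the table below, add two nodes $w_g\to z_g$. Draw arrows from $z_g$ to the nodes of $E_g$, and dashed edges from $w_g$ to $y$ and to the nodes of $F_g$.

| Index $g$ | $E_g$ | $F_g$ |
|---|---|---|
| $0$ | $x,\ d_1$ | $x$ |
| clause $j$ | $d_j$ and the literals of clause $j$ | $d_j$ |
| variable with literals $\ell,\bar\ell$ | $\ell,\ \bar\ell,\ c$ | $\ell,\ \bar\ell$ |

All these nodes are observed, and the sets $F_g$ partition $R\setminus\{c\}$.

Let $W=(W_g)$ and $Z=(Z_g)$. The vector $W$ consists of the parents of $Z$ and contains no descendant of $Z$. After $do(z)$, every back-door path from $x$ to $y$ is blocked by a childless collider $w_g$ or by conditioning on $C$. Also, $Z$ affects $Y$ only through $X$. Hence (7.2) holds.

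### If $\Phi$ is satisfiable, the effect is not estimable

Fix a satisfying assignment, and let $R_1$ be $R$ without the false literals. Give coefficient zero to the arrows leaving false literals. Give coefficient one to the other arrows within $R$ and to each $w_g\to z_g$.

For each $g$, choose nodes $u_g,v_g\in R_1$ and a number $\rho_g$ as follows.

| Index $g$ | $u_g$ | $v_g$ | $\rho_g$ |
|---|---|---|---|
| $0$ | $x$ | $d_1$ | $2$ |
| clause $j$ | $d_j$ | a true literal of the clause | $3$ |
| variable | its true literal | $c$ | $3m+1$ |

Set

$$
\alpha_{u_gz_g}=i,\quad \alpha_{v_gz_g}=-i,\quad \omega_{w_gu_g}=-i\rho_g,\quad \omega_{w_gw_g}=\omega_{z_gz_g}=1.
$$

Let $R_0$ consist of $c$ and the false literals, and put $\omega_{uu}=\mu=k(3m+1)+1$ for $u\in R_0$. All other parameters not involving $y$ are zero.

With $e_u$ the coordinate vectors, consider the real invertible transformation

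$$
\xi=(I-\Lambda_{RR})\mathbf X_R=i\sum_g(e_{u_g}-e_{v_g})Z_g+\epsilon_R .
$$

The covariance matrix of $(W,Z)$ is real and positive definite, and the covariances of $(W,Z)$ with $\xi$ are purely imaginary. For a real vector $s$,

$$
\begin{aligned}
\operatorname{var}(s^T\xi)&=\sum_g\big\{2\rho_gs_{u_g}(s_{u_g}-s_{v_g})-2(s_{u_g}-s_{v_g})^2\big\}+\mu\sum_{u\in R_0}s_u^2\\
&\ge\sum_g\rho_g\,(s_{u_g}^2-s_{v_g}^2)+\mu\sum_{u\in R_0}s_u^2\ \ge\ \|s\|^2 .
\end{aligned}
$$

The first inequality uses $\rho_g\ge2$, and the second follows by collecting the coefficient of each $s_u^2$. Thus the covariance matrix of all variables other than $Y$ lies in $\mathcal H$.

Furthermore, $X=\sum_{u\in R_1}\xi_u=\sum_{u\in R_1}\epsilon_u$. For $v\ne y$, it follows that $\operatorname{cov}(X,\epsilon_v)=0$ unless $v$ is $c$ or some $w_g$. These are exactly the nodes with a dashed edge to $y$.

Put $\alpha_{yx}=t$ and $\omega_{vy}=-t\operatorname{cov}(X,\epsilon_v)$ at these nodes, and choose $\omega_{yy}$ so that $\operatorname{var}Y=1$. Then $Y$ has zero covariance with all the other variables. The matrix $\Sigma$ lies in $\mathcal H$ and is free of $t$, so Corollary 1 applies.

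### If the effect is not estimable, $\Phi$ is satisfiable

By Theorem 1, the denominators have a common zero $\Sigma_1\in\mathcal H$. We first recover parameters from it.

Let $G'$ be the graph without $y$. At any point of $\Theta$ we have $\alpha_{z_gw_g}=\beta_{z_gw_g}$. For $u\in F_g$, the residual of $\epsilon_u$ after regression on $W_g$ is uncorrelated with every $\epsilon_v$ with $v\notin F_g\cup\{y\}$. No proper ancestor of $u$ lies in $F_g$. Hence the coefficients of the arrows into $u$ are obtained by regressing $X_u$ on its parents and $W$. The same is true for $c$, which has no dashed edge in $G'$. The residual covariances in $G'$ then follow from $\Omega=A\Sigma A^T$.

Every parameter of $G'$ is thus a polynomial in $\Sigma$ divided by a product of principal minors. By Lemma 2 these expressions can be evaluated at $\Sigma_1$, giving a complex parameter vector $\theta'$ for $G'$.

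On the model, the recovered parameters reproduce the covariance matrix without $Y$. After clearing principal minors, this statement is a set of constraints. Constraints are denominators, so they vanish at $\Sigma_1$. Hence $\theta'$ reproduces the corresponding submatrix $\Sigma'$ of $\Sigma_1$.

If $v\ne y$ has no dashed edge to $y$, the model implies $(A\Sigma)_{vy}=\alpha_{yx}(A\Sigma)_{vx}$. Substitute the expressions above for row $v$ of $A$. After clearing principal minors, $(A\Sigma)_{vx}$ becomes a denominator, so it too vanishes at $\Sigma_1$.

From now on, all quantities refer to $G'$ at $\theta'$. Put $a_v=\tau_{xv}$, so that $a_x=1$. Since $A\Sigma'=\Omega A^{-T}$, we have shown that

$$
(\Omega a)_v=0\quad\text{for every }v=z_g\text{ and every }v\in R\setminus\{c\}. \tag{C.1}
$$

The matrix $\Omega=A\Sigma'A^T$ is invertible and $z_g$ has no dashed edge, so $\omega_{z_gz_g}\ne0$. Equation (C.1) now gives, in turn,

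$$
a_{z_g}=0,\qquad a_{w_g}=a_{z_g}\alpha_{z_gw_g}=0,\qquad \omega_{uu}a_u=0\ \text{ for }u\in R\setminus\{c\}. \tag{C.2}
$$

Call $u\in R\setminus\{c\}$ *active* if $a_u\ne0$. An active node has $\omega_{uu}=0$.

Consider the matrix

$$
\Gamma=\bar A\,\Sigma'A^T=\big(I+2i(\operatorname{Im}\Lambda)A^{-1}\big)\Omega .
$$

Since $s^*\Gamma s=(A^Ts)^*\Sigma'(A^Ts)$, it follows from (4.1) that every principal submatrix of $\Gamma$ is non-singular. If $u,v\in F_g$ and $v$ is active, column $v$ of $\Omega$ vanishes outside row $w_g$. Therefore

$$
\Gamma_{uv}=\gamma_u\,\omega_{w_gv},\qquad \gamma_u=2i\sum_{b\in pa(u)}\operatorname{Im}(\alpha_{ub})\,\tau_{bw_g}. \tag{C.3}
$$

In particular, $\gamma_u\ne0$ for every active $u$. We draw three consequences.

1. *Complementary literals are not both active.* Otherwise their $2\times2$ block of $\Gamma$ would have rank at most one, by (C.3).

2. *Every $d_j$ is active.* Suppose $a_{d_1}=0$. Then $0=a_{z_0}=\alpha_{xz_0}+a_{d_1}\alpha_{d_1z_0}$ gives $\alpha_{xz_0}=0$. Apart from $z_0$, the only parent of $x$ that descends from $w_0$ is $d_m$, and
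$$\alpha_{xd_m}\tau_{d_mw_0}=a_{d_1}\alpha_{d_1z_0}\alpha_{z_0w_0}=0.$$
One of the two factors on the left vanishes, so $\gamma_x=0$. This is impossible because $x$ is active. Hence $a_{d_1}\ne0$. As $a_{d_1}$ is the product of the coefficients along the chain, every $a_{d_j}$ is non-zero.

3. *Every clause has an active literal.* Let $g$ be the index of clause $j$. The only parent of $d_j$ that descends from $w_g$ is $z_g$, so $\gamma_{d_j}\ne0$ forces $\alpha_{d_jz_g}\ne0$. By (C.2),
$$0=a_{z_g}=a_{d_j}\alpha_{d_jz_g}+\sum_{\ell\text{ in clause }j}a_\ell\,\alpha_{\ell z_g}.$$
The first term is non-zero, so $a_\ell\ne0$ for some literal of the clause.

Declaring the active literals true is therefore consistent and satisfies every clause. □
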